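# Exact Prediction Rules for Kernel Stick-Breaking Processes with I.I.D. Sticks

Claude

*Autonomous unpublished manuscript*

**Summary.** This article derives the prediction rule of a kernel stick-breaking process (KSBP) with iid sticks, an arbitrary kernel and species sampling bases with nonatomic mean. For single-atom bases, the covariate-dependent urn of Dunson and Park is shown to use the prior means of the correct weights. It is the conditional distribution for all predictor sequences only when the process reduces to independent Dirichlet processes on the cells of a partition.

Two further results concern single-atom bases, beta$(1,\lambda)$ sticks and rectangular kernels with uniform locations. First, for $n$ uniform predictors in $[0,1]^p$, the exact rule estimates the random measure with total variation Bayes risk of the optimal order $n^{-1/2}$. The risk of the earlier urn does not tend to zero, and no urn with weights determined by the predictors improves on $n^{-1/(p+2)}$. Second, with $k$ clusters the exact rule is computable in time $2^k$ times a polynomial. For kernel half-widths at most $1/6$, approximating one of its weights to any fixed error below $1/2$ is NP-hard, even for $p=1$. Under the exponential time hypothesis, $2^k$ cannot then be replaced by $2^{o(k)}$.

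*Keywords:* Computational complexity; Convergence rate; Dependent Dirichlet process; Nonparametric Bayes; Pólya urn; Prediction rule; Random partition.

## 1. Introduction

This article considers prediction under a prior for a collection of random probability measures $\{G_{\mathbf x}:\mathbf x\in\mathcal X\}$. Given independent draws $\phi_i\sim G_{\mathbf x_i}$, the aim is to find the law of $\phi_{n+1}$ given $\phi_1,\ldots,\phi_n$, with the measures integrated out. For a single Dirichlet process (DP), the answer is the urn of Blackwell and MacQueen (1973), on which marginal Gibbs samplers are based (MacEachern, 1994).

Dunson and Park (2008) introduced the KSBP,

$$G_{\mathbf x}=\sum_{h=1}^\infty\pi_h(\mathbf x)G_h^*,\qquad \pi_h(\mathbf x)=U_h(\mathbf x)\prod_{l<h}\{1-U_l(\mathbf x)\},\qquad U_h(\mathbf x)=V_hK(\mathbf x,\Gamma_h).\tag{1}$$

For single-atom bases $G_h^*=\delta_{\Theta_h}$ with $\Theta_h\sim G_0$, their Theorem 4 states the prediction rule

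$$w_0G_0+\sum_{j=1}^nw_j\delta_{\phi_j},\qquad w_j=\sum_{\{j,n+1\}\subseteq I\subseteq\{1,\ldots,n+1\}}\frac{(-1)^{\#I}\omega_I}{\#I-1},\qquad w_0=1-\sum_{j=1}^nw_j.\tag{2}$$

Here $\omega_I$ is the prior probability that the subjects in $I$ all share one atom. Statements and theorem numbers attributed to that article refer to its preprint version.

The weights in (2) ignore the ties among $\phi_1,\ldots,\phi_n$, and for this reason (2) is not the conditional law in general. For example, take $K(x,\Gamma)=1(|x-\Gamma|<\psi)$, uniform locations, and predictors $0$, $3\psi/2$ and $3\psi$. Subjects 1 and 3 cannot share an atom. Yet $\phi_1=\phi_2$ has positive probability, and on that event (2) gives probability $\omega_{\{2,3\}}>0$ to $\phi_3=\phi_1$.

Exact rules are known in related settings. Prediction weights are ratios of partition probabilities in species sampling models (Pitman, 1996) and in their multivariate versions (Franzolini et al., 2025). When $K\equiv1$, these probabilities are sums over orderings of the clusters (Gnedin and Pitman, 2005; James, 2006a), and James (2006b) developed the associated ordered urn for mixture models. When $V_h\equiv1$ and $K$ is an indicator, (1) is a dead leaves model, for which Pitkow (2010) obtained a similar sum; see also Mahncke et al. (2025). We use the renewal argument behind these formulas. To our knowledge, earlier work does not determine when (2) is valid, how much accuracy is lost by using it, or whether the dependence on orderings is a real computational obstacle.

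This article answers these questions, the last two for rectangular kernels. Section 2 derives the exact rule and removes the restriction to single-atom bases. Section 3 characterizes the processes for which (2) holds and compares rates of convergence. Section 4 gives upper and lower bounds on the cost of computation, and Section 5 discusses the results. Proofs are collected at the end.

## 2. Predictor-Dependent Partitions

### 2.1 *Formulation and Special Cases*

Throughout, the pairs $(V_h,\Gamma_h)$ are iid, $0<V_h<1$ and $0\le K\le1$. We write $U=U_1$ and assume $\mathrm E\,U(\mathbf x)>0$ for every $\mathbf x$, so the weights in (1) sum to one almost surely.

The bases $G_h^*$ are iid species sampling measures, independent of the sticks, with nonatomic mean $G_0$ on a Polish space. Let $q(\mathcal A)$ be the probability that a sample from $G_h^*$ has the partition $\mathcal A$. For *single-atom bases*, $q(\mathcal A)$ is 1 if $\mathcal A$ has one block and 0 otherwise.

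Let $Z_i$ index the basis from which $\phi_i$ is drawn. For disjoint sets of subjects $B$ and $R$, put

$$a(B,R)=\mathrm E\Big[\prod_{i\in B}U(\mathbf x_i)\prod_{i\in R}\{1-U(\mathbf x_i)\}\Big],\qquad\Phi(R)=1-a(\emptyset,R).$$

Several results use the rectangular specification from Theorem 2 of Dunson and Park (2008).

> **Condition (R).** The bases are single atoms, $\mathcal X=[0,1]^p$, and $K(\mathbf x,\Gamma)=1(|x_j-\Gamma_j|<\psi_j,\ j=1,\ldots,p)$. The variables $V_h\sim\mathrm{beta}(1,\lambda)$ and $\Gamma_h$ are independent, with $\Gamma_h$ uniform on $\prod_j[-\psi_j,1+\psi_j]$.

Under (R), we call $\{\mathbf x:K(\mathbf x,\Gamma_h)=1\}$ the *window* of stick $h$. The mean $\mu=\mathrm E\,U(\mathbf x)$ does not depend on $\mathbf x$.

### 2.2 *The Exact Rule*

For a collection $\mathcal C$ of disjoint nonempty sets of subjects, with union $\cup\mathcal C$, define $F(\emptyset)=1$ and

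$$F(\mathcal C)=\frac1{\Phi(\cup\mathcal C)}\sum_{\emptyset\ne\mathcal A\subseteq\mathcal C}q(\mathcal A)\,a\big(\cup\mathcal A,\ \cup(\mathcal C\setminus\mathcal A)\big)\,F(\mathcal C\setminus\mathcal A).\tag{3}$$

> **Theorem 1.** The probability that $\phi_1,\ldots,\phi_n$ have the partition $\mathcal C=\{C_1,\ldots,C_k\}$ is $F(\mathcal C)$. Given this partition and the distinct values $\theta_1,\ldots,\theta_k$, the law of $\phi_{n+1}$ is
> $$\nu_0G_0+\sum_{j=1}^k\nu_j\delta_{\theta_j},\qquad\nu_j=\frac{F(\mathcal C^{+j})}{F(\mathcal C)}.\tag{4}$$
> Here $\mathcal C^{+j}$ adds subject $n+1$ to $C_j$ for $j\ge1$, and $\mathcal C^{+0}$ adds that subject as a singleton.

In particular, $\mathrm E\prod_iG_{\mathbf x_i}(\mathcal B_i)=\sum_{\mathcal C}F(\mathcal C)\prod_{C\in\mathcal C}G_0(\bigcap_{i\in C}\mathcal B_i)$. This extends the second-moment formula of Dunson and Park (2008, Theorem 1) to all orders.

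### 2.3 *An Ordered Urn*

For single-atom bases, the rule simplifies once the clusters are listed in increasing order of their indices $Z_i$. Write $R_j=C_j\cup\cdots\cup C_k$, $R_{k+1}=\emptyset$ and $*=\{n+1\}$.

> **Lemma 1.** For single-atom bases, the ordered partition $(C_1,\ldots,C_k)$ has probability
> $$\prod_{j=1}^k\frac{a(C_j,R_{j+1})}{\Phi(R_j)}.\tag{5}$$
> Given this ordered partition, subject $n+1$ visits $j=1,\ldots,k$ in turn until seated. At stage $j$, the subject opens a cluster just before $C_j$ with probability $\alpha_j$. Failing that, the subject joins $C_j$ with probability $\beta_j$, where
> $$\alpha_j=\frac{a(*,R_j)}{\Phi(R_j\cup*)},\qquad\beta_j=\frac{a(C_j\cup*,R_{j+1})}{a(C_j,R_{j+1})}.$$
> A subject who passes all stages opens a cluster in the last position.

For $K\equiv1$, this is the urn of James (2006b).

## 3. Linear Prediction Rules

### 3.1 *Characterization*

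In this section the bases are single atoms. A rule is called *linear* if it has the form $w_0G_0+\sum_jw_j\delta_{\phi_j}$, with probability weights that depend only on $\mathbf x_1,\ldots,\mathbf x_{n+1}$. The next lemma identifies what (2) computes.

> **Lemma 2.** Let $N=\#\{l\le n:Z_l=Z_{n+1}\}$, and let $C_{c(j)}$ be the cluster of subject $j$ among the first $n$. The weights in (2) satisfy
> $$w_j=\mathrm E\{N^{-1};\,Z_j=Z_{n+1}\}=\mathrm E\{\nu_{c(j)}/\#C_{c(j)}\}.$$

Thus (2) replaces each subject's weight in (4) by its prior mean.

> **Theorem 2.** For single-atom bases, the following are equivalent.
>
> (a) For all $n$ and all predictors, (2) is the conditional law of $\phi_{n+1}$.
>
> (b) For all $n$ and all predictors, this conditional law is a linear rule.
>
> (c) For all $\mathbf x,\mathbf y$, either $U(\mathbf x)=U(\mathbf y)$ a.s. or $U(\mathbf x)U(\mathbf y)=0$ a.s. In addition, given $U(\mathbf x)>0$, the variable $U(\mathbf x)$ is beta$(1,\lambda_{\mathbf x})$ for some $\lambda_{\mathbf x}>0$.
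>
> If the dichotomy in (c) fails for $\mathbf x$ and $\mathbf y$, linearity already fails for $n=2$ and some predictors in $\{\mathbf x,\mathbf y\}$.

Under (c), the predictor space splits into classes that carry independent DPs. So a linear rule cannot be exact if information is shared between two different measures. This excludes (R), and it excludes every strictly positive kernel for which $G_{\mathbf x}$ varies with $\mathbf x$. Without predictors, the characterization of the DP by linear prediction is due to Regazzini (1978) and Lo (1991).

### 3.2 *Rates of Convergence*

Let the predictors be iid uniform on $[0,1]^p$ and independent of the process. The *risk* of a rule $\widehat P$ based on $\mathbf x_1,\ldots,\mathbf x_{n+1}$ and $\phi_1,\ldots,\phi_n$ is $\mathrm E\|\widehat P-G_{\mathbf x_{n+1}}\|$. Here $\|\cdot\|$ is the total variation norm, and the expectation includes the prior.

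> **Theorem 3.** Under (R), there are $c,C>0$, depending only on $p$, $\lambda$ and $\boldsymbol\psi$, such that for all large $n$:
>
> (i) rule (2) has risk at least $c$;
>
> (ii) every linear rule has risk at least $c\,n^{-1/(p+2)}$;
>
> (iii) rule (4) has risk at most $Cn^{-1/2}$, and every rule has risk at least $c\,n^{-1/2}$.

Hence (2) is inconsistent under its own prior. No other choice of predictor-based weights avoids a rate that deteriorates with $p$, whereas the exact rule has the parametric rate in every dimension.

## 4. Computation

### 4.1 *Algorithms*

Recursion (3) runs over subsets of clusters, as in Held and Karp (1962). It yields all the weights in (4) with $O(k3^k)$ arithmetic operations and evaluations of $a$, $\Phi$ and $q$. For single-atom bases, $O(k^22^k)$ suffice.

Under (R), the location space splits into at most $(2n+3)^p$ boxes, on each of which the window covers a fixed set of subjects. A box whose window covers $B$ and exactly $m$ members of $R$ contributes its probability times $\lambda\,\mathrm B(1+\#B,\lambda+m)$ to $a(B,R)$, where $\mathrm B$ is the beta function. A box covering $m$ members of $R$ contributes its probability times $m/(\lambda+m)$ to $\Phi(R)$.

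For rational inputs these quantities can be computed exactly, and (3) involves no subtraction. So, for fixed $p$, the weights can be found to any given number of digits in time $2^k$ times a polynomial.

For data drawn from the prior under (R), $\Pr(k>h)\le\Pr(\max_iZ_i>h)\le n(1-\mu)^h$. The cost is then polynomial in $n$ with high probability, with an exponent depending on $\mu$.

### 4.2 *A Lower Bound*

One might hope to avoid the exponential cost by approximation, especially on the line, where windows are intervals. The next theorem shows that this is not possible in the worst case, under standard complexity assumptions.

> **Theorem 4.** Assume (R), with fixed $p\ge1$, fixed rational $\lambda$ and $\boldsymbol\psi$, and $\psi_1\le1/6$. Fix $0<\epsilon<1/2$. There is a polynomial-time algorithm that takes a graph with $v$ vertices and an integer $1\le s\le v$, and returns rational predictors $\mathbf x_1,\ldots,\mathbf x_{n+1}$ and a partition $\mathcal C$ with $F(\mathcal C)>0$ and $k=2v+6$ clusters, such that
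> $$\nu_1\ge1-\epsilon\ \text{ if the graph has an independent set of size } s,\qquad\nu_1\le\epsilon\ \text{ otherwise}.$$

The independent set problem is NP-hard (Karp, 1972). Under the exponential time hypothesis, it has no $2^{o(v)}$ algorithm (Impagliazzo et al., 2001). Applying Theorem 4 with $\epsilon/2$ therefore has three consequences.

1. Computing $\nu_1$ to within $1/2-\epsilon$ is NP-hard. This tolerance is the best possible, since the constant $1/2$ has error at most $1/2$.
2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time sampler for the cluster of subject $n+1$ has all event probabilities correct to within $1/2-\epsilon$ on all inputs.
3. Under the exponential time hypothesis, no deterministic algorithm computes $\nu_1$ to within $1/2-\epsilon$ in time $2^{o(k)}$ times a polynomial. The exponent in Section 4.1 is thus of the right order.

## 5. Discussion

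The ties in a KSBP sample carry information about the location and order of the sticks. Under (R), a rule must use the observed values in its weights to attain the optimal rate. The computational difficulty lies in the order, since the urn of Lemma 1 needs only $O(k)$ moments once the order is given.

Lemma 1 applies to any subject given the others. It therefore supplies the prior full conditionals for a Gibbs sampler on ordered partitions that involves neither the $V_h$ nor the $\Gamma_h$. Dunson and Park (2008) proposed computation of this kind as future work.

Theorems 3 and 4 are proved only for rectangular kernels, and Theorem 4 concerns worst-case data. Their analogues for Gaussian kernels are not settled here.

## Proof of Theorem 1

Use the coin representation of Dunson and Park (2008, Section 4.2). Given the sticks, subject $i$ tosses independent coins with success probabilities $U_h(\mathbf x_i)$, and $Z_i$ is the index of the first success.

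Consider the subjects in $\cup\mathcal C$. Stick 1 captures exactly the subset $B$ with probability $a(B,\cup\mathcal C\setminus B)$. The remaining subjects then sample from an independent copy of the process. Values drawn from different bases are almost surely distinct, because the bases are independent with nonatomic mean.

Hence the partition equals $\mathcal C$ precisely when $B=\cup\mathcal A$ for some $\mathcal A\subseteq\mathcal C$, the sample from $G_1^*$ has partition $\mathcal A$, and the other subjects have partition $\mathcal C\setminus\mathcal A$. The term $\mathcal A=\emptyset$ contributes $1-\Phi(\cup\mathcal C)$ times the probability being computed. Solving for that probability gives (3), by induction on the number of blocks.

Given the indices and the partition, the distinct values are iid from $G_0$, since this holds within each species sampling basis (Pitman, 1996). Applied to $n+1$ subjects, this shows that the values $\theta_j$ carry no information about the seating of subject $n+1$ beyond $\mathcal C$, and that a new value has law $G_0$. This proves (4). ∎

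## Proof of Lemma 1

The first stick that captures any member of $R_1$ captures exactly $C_1$ with probability $a(C_1,R_2)/\Phi(R_1)$. Repeating the argument on $R_2$ gives (5).

The identities $\Phi(R\cup*)=\Phi(R)+a(*,R)$ and $a(C,R)=a(C\cup*,R)+a(C,R\cup*)$ give

$$1-\alpha_j=\frac{\Phi(R_j)}{\Phi(R_j\cup*)},\qquad1-\beta_j=\frac{a(C_j,R_{j+1}\cup*)}{a(C_j,R_{j+1})}.$$

Inserting a singleton before $C_j$ therefore multiplies (5) by $\alpha_j\prod_{l<j}(1-\alpha_l)(1-\beta_l)$, where $\alpha_{k+1}=1$. Adding the subject to $C_j$ multiplies (5) by $(1-\alpha_j)\beta_j\prod_{l<j}(1-\alpha_l)(1-\beta_l)$. ∎

## Proof of Lemma 2

The sum defining $w_j$ is the expectation of the same sum with $\omega_I$ replaced by the indicator that the $Z_i$, $i\in I$, coincide. This random sum vanishes unless $Z_j=Z_{n+1}$. In that case it equals

$$\sum_{m=0}^{N-1}\binom{N-1}m\frac{(-1)^m}{m+1}=\int_0^1(1-t)^{N-1}dt=\frac1N.$$

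On the same event $N=\#C_{c(j)}$, so conditioning on $\phi_1,\ldots,\phi_n$ gives the second equality. ∎

## Proof of Theorem 2

Lemma 2 shows that (2) is linear, so (a) implies (b).

Assume (b). Let $t_{xy}$ and $t_{xyz}$ be the probabilities that two, or three, subjects with the indicated predictors all tie. Note that $t_{xy}=\mathrm E\sum_h\pi_h(\mathbf x)\pi_h(\mathbf y)$ and $0<t_{xx}<1$. Linearity for the sequence $(\mathbf x,\mathbf y,\mathbf z)$ gives

$$t_{xz}=w_1+w_2t_{xy},\qquad t_{yz}=w_2+w_1t_{xy},\qquad t_{xyz}=(w_1+w_2)t_{xy}.$$

Hence $t_{xyz}=t_{xy}(t_{xz}+t_{yz})/(1+t_{xy})$. The sequences $(\mathbf x,\mathbf x,\mathbf y)$ and $(\mathbf x,\mathbf y,\mathbf x)$ have the same triple tie probability, so

$$\frac{2t_{xx}t_{xy}}{1+t_{xx}}=\frac{t_{xy}(t_{xx}+t_{xy})}{1+t_{xy}}.$$

This rearranges to $t_{xy}(t_{xx}-t_{xy})(1-t_{xx})=0$, and the same holds with $\mathbf x$ and $\mathbf y$ exchanged. If $t_{xy}=0$, then $U(\mathbf x)U(\mathbf y)=0$ a.s. Otherwise $t_{xx}=t_{xy}=t_{yy}$, so $\mathrm E\sum_h\{\pi_h(\mathbf x)-\pi_h(\mathbf y)\}^2=0$ and $U(\mathbf x)=U(\mathbf y)$ a.s. This proves the dichotomy, using only $n=2$.

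Next let all predictors equal $\mathbf x$, and write $t=t_{xx}=1/(1+\lambda_{\mathbf x})$. Summing $t=w_j+t\sum_{1\le l\le n,\,l\ne j}w_l$ over $j$ gives $\sum_{j\ge1}w_j=n/(\lambda_{\mathbf x}+n)$. Thus $m$ subjects all tie with probability $\omega_m=\prod_{i<m}i/(\lambda_{\mathbf x}+i)$. By (5), the moments $\mu_m=\mathrm E\,U(\mathbf x)^m$ satisfy

$$\mu_m=\omega_m\sum_{i=1}^m(-1)^{i-1}\binom mi\mu_i.$$

Since $\omega_m<1$ for $m\ge2$, these equations determine every ratio $\mu_m/\mu_1$. The beta$(1,\lambda_{\mathbf x})$ moments satisfy them. The ratios are the moments of the size-biased law of $U(\mathbf x)$ on $(0,1)$, which determines the law of $U(\mathbf x)$ given $U(\mathbf x)>0$. This proves (c).

Finally, assume (c), and group the predictors by almost sure equality of $U$. Each stick is positive on at most one class. The sticks and atoms belonging to different classes form independent iid sequences, so the classes carry independent DPs (Sethuraman, 1994). The exact rule is then the Blackwell–MacQueen urn within the class of $\mathbf x_{n+1}$. Its subject weights are nonrandom, so they equal those in (2) by Lemma 2. ∎

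## Proof of Theorem 3

Write $\mathbf x=\mathbf x_{n+1}$ and $\rho(\mathbf x,\mathbf y)=\prod_j\{1-|x_j-y_j|/(2\psi_j)\}_+$. The constants $c$ and $C$ may change between occurrences.

Given the predictors, $\Gamma_{Z_j}$ is uniform on the box with centre $\mathbf x_j$ and half-widths $\boldsymbol\psi$. Thus $G_{\mathbf x}(\{\phi_j\})=0$ with probability $1-\rho(\mathbf x,\mathbf x_j)$. Also, $G_0$ and $G_{\mathbf x}$ are mutually singular. Given the predictors, the risk of a linear rule is therefore at least

$$w_0+\sum_{j=1}^nw_j\{1-\rho(\mathbf x,\mathbf x_j)\}.\tag{6}$$

*Part (i).* By Lemma 2, the expectation of the sum in (6) is the expected average of $1-\rho(\mathbf x,\mathbf x_j)$ over those $j\le n$ with $Z_j=Z_{n+1}$. An empty average counts as zero.

Restrict to the event $Z_{n+1}=1$, and put $\bar u=\int U_1$. Given the sticks, some $j\le n$ has $Z_j=1$ with probability $1-(1-\bar u)^n\ge\bar u$. The predictors of such subjects are iid with density $U_1/\bar u$. So, for every $n\ge1$, the risk is at least

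$$\iint\mathrm E\{U(\mathbf x)U(\mathbf y)\}\{1-\rho(\mathbf x,\mathbf y)\}\,d\mathbf x\,d\mathbf y.$$

This is positive, because $\mathrm E\{U(\mathbf x)U(\mathbf y)\}$ is a positive multiple of $\rho(\mathbf x,\mathbf y)$.

*Part (ii).* Put $\eta=n^{-1/(p+2)}$, $J=\{j\le n:\|\mathbf x_j-\mathbf x\|_\infty\le\eta\}$ and $W=\sum_{j\in J}w_j$. By (6), the conditional risk is at least $c\eta(1-W)$.

With probability at least $c$, we have $1/3\le V_1\le2/3$ and $|\Gamma_{1j}-x_j|<\psi_j/2$ for all $j$. On this event, for large $n$, the window of stick 1 contains $\mathbf x$ and every $\mathbf x_j$ with $j\in J$. The error at the atom $\Theta_1$ is then $|\sum_jw_j\xi_j-V_1|$, where $\xi_j=1(Z_j=1)$. Given the sticks and predictors, the $\xi_j$ are independent, and those with $j\in J$ are Bernoulli$(V_1)$.

Let $\xi'_j$ be independent copies, and put $X=\sum_{j\in J}w_j(\xi_j-\xi_j')$ and $S=\sum_{j\in J}w_j^2$. By the triangle and Jensen inequalities, the mean error is at least $\mathrm E|X|/2$. Since $\mathrm EX^2\ge4S/9$ and $\mathrm EX^4\le3S^2$, Hölder's inequality gives $\mathrm E|X|\ge cS^{1/2}\ge cW(\#J)^{-1/2}$ when $J$ is nonempty.

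Combining the two bounds, the conditional risk is at least $c\min\{\eta,(\#J)^{-1/2}\}$. Since $\mathrm E\,\#J\le2^p\eta^{-2}$, Markov's inequality completes the argument.

*Part (iii), upper bound.* Rule (4) is the conditional mean of $G_{\mathbf x}$. By convexity and the triangle inequality, its risk is at most $2\,\mathrm E\|\widehat G_{\mathbf x}-G_{\mathbf x}\|$ for any finite measure $\widehat G_{\mathbf x}$ computed from the data. We construct one by penalized minimum distance, an approach going back to Yatracos (1985); see also Devroye and Lugosi (2001). The construction must not use the unobserved indices $Z_i$.

Call a function *$m$-step* if it is constant on each of at most $m$ boxes that partition the cube, up to null sets. Identify densities with measures, and let $|\cdot|_\square$ be the largest absolute mass of a box. If $f$ is $m$-step and $g$ is $m'$-step, intersecting the two partitions gives

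$$\int|f-g|\le mm'\,|f-g|_\square.\tag{7}$$

For a cluster of size $N$, let $F_N$ be the empirical distribution of its predictors. Choose $\hat m$ and a nonnegative $\hat m$-step function $\hat f$ for which $\sqrt N|\hat f-F_N|_\square+\hat m$ is within 1 of its infimum. Rational breakpoints and values suffice, so the choice can be made measurable. Let $\widehat G_{\mathbf x}$ put mass $N\hat f(\mathbf x)/n$ on the atom of this cluster.

Now condition on the sticks and indices, and consider the cluster with index $h$. Its predictors are iid with density $f_h=\pi_h/\bar\pi_h$, where $\bar\pi_h=\int\pi_h$. This density is $m_h$-step with $m_h=(2h+1)^p$.

Kiefer and Wolfowitz (1958) show that $\sqrt N$ times the uniform error of an empirical distribution function on $\mathbb R^p$ exceeds $t$ with probability at most $Ce^{-ct^2}$, with constants depending only on $p$. By inclusion–exclusion, the variable

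$$A=\sqrt N|f_h-F_N|_\square+m_h+1$$

therefore satisfies $\mathrm EA^2\le Cm_h^2$. The choice of $\hat f$ gives $\hat m\le A$ and $\sqrt N|\hat f-f_h|_\square\le2A$. By (7),

$$\mathrm E\int|\hat f-f_h|\le2m_h\,\mathrm EA^2/\sqrt N\le Cm_h^3/\sqrt N.$$

Given the sticks, the size $N_h$ of this cluster is binomial$(n,\bar\pi_h)$. Moreover, $\mathrm E\bar\pi_h=\mu(1-\mu)^{h-1}$. Summing over all $h$, including those with $N_h=0$, gives

$$\mathrm E\|\widehat G_{\mathbf x}-G_{\mathbf x}\|\le\sum_h\mathrm E\Big\{\frac{Cm_h^3\sqrt{N_h}}n+\Big|\frac{N_h}n-\bar\pi_h\Big|\Big\}\le\frac C{\sqrt n}\sum_hm_h^3(1-\mu)^{(h-1)/2}.$$

The last series converges.

*Part (iii), lower bound.* Reveal all predictors, indices, atoms and locations, and all $V_h$ with $h\ge2$. Then $V_1$ is beta$(1+N_1,\lambda+M_1)$, where $M_1$ counts the subjects $i\le n$ in the first window with $Z_i>1$.

By the law of large numbers, with probability bounded away from zero, $\mathbf x$ lies in the first window and $\min(N_1,M_1)\ge cn$. On this event, Stirling's formula bounds the conditional density of $V_1$ by $C\sqrt n$. Every estimate of $G_{\mathbf x}(\{\Theta_1\})=V_1$ then has mean absolute error at least $c/\sqrt n$. ∎

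## Proof of Theorem 4

We encode an ordering problem in $r=2v+2$ clusters. Two further clusters make their interaction nearly linear, and two more transfer the answer to the new subject.

*Step 1: An ordering problem.* This step is a weighted version of Karp's (1972) reduction to feedback arc set. Give every vertex weight 2. Add a vertex $o$ of weight $2s-1$, adjacent to all the others.

Create items $u^0$ and $u^1$ for each vertex $u$, including $o$. An order of the items earns the weight of $u$ if $u^0$ precedes $u^1$. For each ordered pair of adjacent vertices $(u,z)$, it also earns $4v$ if $u^1$ precedes $z^0$.

If all the rewards of size $4v$ are earned, then $I=\{u:u^0\text{ precedes }u^1\}$ is independent. Indeed, adjacent $u,z\in I$ would give the cycle $u^0,u^1,z^0,z^1,u^0$. Conversely, every independent set $I$ arises in this way, from the order

$$(u^1:u\notin I),\quad(u^0:u\in I),\quad(u^1:u\in I),\quad(u^0:u\notin I).$$

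The vertex weights total less than $4v$. So in every optimal order, $I$ is an independent set of maximum weight. Such a set omits $o$ exactly when the original graph has an independent set of size $s$.

Number the items $1,\ldots,r$, with $1=o^0$ and $2=o^1$. Let $g_{jl}\in[0,4v]$ be the reward for placing $j$ before $l$, with $g_{ll}=0$, and set

$$d_{jl}=(4v+1)|j-l|+g_{jl},\qquad D=\sum_{j\text{ before }l}d_{jl},\qquad d=\sum_{j,l}d_{jl}.$$

For fixed $l$, the integer $d_{jl}$ increases as $j$ moves away from $l$ in either direction. The score $D$ is the total reward plus a constant. Hence:

> In every order that maximizes $D$, item 2 precedes item 1 if the graph has an independent set of size $s$, and item 1 precedes item 2 otherwise.

*Step 2: The data.* Let $T\ge d^3$ be a large integer, and put $k=r+4\le d$. All $O$ and $o$ terms below refer to $T\to\infty$, uniformly over graphs with $d^3\le T$.

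Put $L=4r+10$. A *site* $t\in(-L,2L)$ denotes the predictor with first coordinate $2\psi_1(t+L)/L$ and all other coordinates $1/2$. It lies in $\mathcal X$ because $\psi_1\le1/6$. On this scale, windows have length $L$. *Mass $b$* at a site means $Tb$ subjects at that site. The clusters are as follows.

| Cluster | Nominal window | Masses |
|---|---|---|
| item $l$ | $(4l-1,\ 4l-1+L)$ | $T^5(d_{i+1,l}-d_{il})$ at $4i+2$, for $l\le i<r$; $\;T^5(d_{i-1,l}-d_{il})$ at $L+4i-2$, for $1<i\le l$; the rest of a total $T^6$ at $L$ |
| $\mathsf Y$ | $(L-1,\ 2L-1)$ | $T^6$ at $2L-10$ |
| $\mathsf Z$ | $(L-3,\ 2L-3)$ | $T^7$ at $L-2$ |
| $\mathsf P$ | $(11-L,\ 11)$ | $T^2$ at $0$; $\;T^3-T^2$ at $10$ |
| $\mathsf Q$ | $(9-L,\ 9)$ | $T^2-1$ at $8$; $\;T^3-T^2+1$ at $10-L$ |

Each cluster also receives two single subjects, called *pins*, placed $1/4$ inside the ends of its nominal window. The new subject is at site $0$, and $\nu_1$ is the weight of $\mathsf P$. For large $T$, we have $n\le2T^8$.

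A window containing both pins of a cluster is a shift of its nominal window by less than $1/4$. Nominal endpoints are odd integers, while all masses and the new subject sit at even integers. Such a window therefore covers the same even sites as the nominal one. The set of these windows has probability $\kappa/L$, where $\kappa>0$ depends only on $\boldsymbol\psi$. In particular, every order of the clusters has positive probability in (5).

Let $b_j$ be the total mass of cluster $j$. For $l\ne j$, let $c_{jl}$ be the mass of cluster $l$ in the nominal window of $j$. The site $4i+2$ lies in the windows of items $1,\ldots,i$, and the site $L+4i-2$ lies in those of items $i,\ldots,r$. Summing the telescoping masses shows that the nonzero entries are, for items $j$ and $l$,

$$\begin{aligned}
&c_{jl}=T^6-T^5d_{jl},\qquad c_{j\mathsf Z}=T^7,\\
&c_{j\mathsf P}=T^3-T^2,\qquad c_{j\mathsf Q}=T^2-1\qquad(j=1,2\text{ only}),\\
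&c_{\mathsf Yl}=c_{\mathsf Zl}=T^6-T^5d_{rl},\qquad c_{\mathsf{ZY}}=T^6,\\
&c_{\mathsf P1}=T^5d_{31},\qquad c_{\mathsf P2}=T^5d_{32},\qquad c_{\mathsf{PQ}}=T^2-1,\\
&c_{\mathsf Q1}=T^5d_{21},\qquad c_{\mathsf{QP}}=T^2.
\end{aligned}$$

*Step 3: The posterior distribution of the order.* Define

$$\Lambda(b,m)=(b+m)\log(b+m)-b\log b-m\log m,$$

with $0\log0=0$. For an order $\sigma$ of the $k$ clusters, put

$$m_j=\sum_{l\text{ after }j}c_{jl},\qquad\mathcal E(\sigma)=\sum_j\Lambda(b_j,m_j).$$

The numerator for cluster $j$ in (5) is $\kappa/L$ times an average of terms $\lambda\,\mathrm B(3+Tb_j,\lambda+Tm_j+e)$. Here $0\le e\le2k$ counts pins of later clusters.

For nonnegative integers $b$ and $m$, the standard entropy bounds on $\binom{b+m}b$ give

$$(b+m+1)^{-1}\le\mathrm B(1+b,1+m)\,e^{\Lambda(b,m)}\le1.$$

The function $\mathrm B$ is decreasing in each argument, and in the present range a unit change in an argument changes $\log\mathrm B$ by $O(\log T)$. Also, $\Lambda$ is homogeneous of degree one, and $\mu\le\Phi\le1$ on nonempty sets. It follows that

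$$\log\Pr(\mathcal C\text{ in the order }\sigma)=-T\mathcal E(\sigma)+O(k^2\log T).\tag{8}$$

Call $\sigma$ *good* if it has the following three properties.

- (a) All items precede $\mathsf Y$, and $\mathsf Y$ precedes $\mathsf Z$.
- (b) The order of the items maximizes $D$.
- (c) Items 1 and 2 precede $\mathsf P$, and item 1 precedes $\mathsf Q$. Moreover, $\mathsf P$ precedes $\mathsf Q$ exactly when item 2 precedes item 1.

We claim that, for large $T$, every order that is not good has $\mathcal E\ge\min\mathcal E+1$. We use the following facts. The function $\Lambda$ is symmetric, increasing and concave in $m$, with $\partial_m\Lambda=\log(1+b/m)$ and $\Lambda(b,0)=0$. A unit increase in $m$ therefore adds at most $\Lambda(b,1)\le1+\log(1+b)$.

*Property (a).* Let $\mathcal E_0$ be obtained from $\mathcal E$ by deleting $\mathsf P$ and $\mathsf Q$ and replacing every $d_{jl}$ by zero. Then $\mathcal E-\mathcal E_0=O(dT^5\log T)=o(T^6)$.

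For $j\in\{1,\ldots,r,\mathsf Z\}$, let $\tilde m_j$ be the total mass of the later members of this set. The sum $\sum_j\Lambda(b_j,\tilde m_j)$ telescopes to a constant. If $N_{\mathsf Y}$ items follow $\mathsf Y$, then

$$\mathcal E_0=\text{const}+\Lambda(T^6,N_{\mathsf Y}T^6)+1(\mathsf Z\text{ before }\mathsf Y)\{\Lambda(T^7,\tilde m_{\mathsf Z}+T^6)-\Lambda(T^7,\tilde m_{\mathsf Z})\}.$$

Both variable terms are nonnegative, and both vanish under (a). If (a) fails, one of them is at least $T^6\log2$, since $\tilde m_{\mathsf Z}+T^6\le T^7$. This proves the claim for orders that violate (a).

*Property (b).* Under (a), $m_{\mathsf Y}=m_{\mathsf Z}=0$. If $N_j$ items follow item $j$, then

$$m_j=T^7+N_jT^6-T^5\sum_{\text{items }l\text{ after }j}d_{jl}+e_j.$$

Here $e_j\le2T^3$ is the contribution of $\mathsf P$ and $\mathsf Q$, which vanishes for $j>2$. The $N_j$ run through $0,\ldots,r-1$ in every order. For $m=T^7+O(rT^6)$,

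$$\partial_m\Lambda(T^6,m)=T^{-1}\{1+O(r/T)\}.\tag{9}$$

The terms of $\mathcal E$ for $\mathsf P$ and $\mathsf Q$ are $O(T^3\log T)$. Hence

$$\mathcal E=\text{const}-T^4D+O(rdT^3+T^3\log T)=\text{const}-T^4D+o(T^4).$$

Since $D$ is an integer, the claim follows for orders that satisfy (a) and violate (b).

*Property (c).* Fix the relative order of all clusters other than $\mathsf P$ and $\mathsf Q$, subject to (a). By (9), the positions of $\mathsf P$ and $\mathsf Q$ affect the item terms by $O(T^2)$.

If $\mathsf P$ precedes item 1 or 2, or $\mathsf Q$ precedes item 1, then $m_{\mathsf P}$ or $m_{\mathsf Q}$ is at least $T^5$. The corresponding term is then at least $\Lambda(T^3,T^3)>T^3$. Otherwise the terms for $\mathsf P$ and $\mathsf Q$ total $O(T^2\log T)$. So the claim holds for the former placements, and it remains to compare the latter.

In these placements, $e_1=T^3-1$ and $e_2=T^3-T^2+(T^2-1)1(2\text{ before }\mathsf Q)$. Therefore

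$$\mathcal E=\text{const}+\Delta\,1(\mathsf Q\text{ before }\mathsf P)+\Delta'\,1(2\text{ before }\mathsf Q),$$

where $\Delta=\Lambda(T^3,T^2)-\Lambda(T^3,T^2-1)=\log T+O(1)$ and, by (9), $\Delta'=T\{1+o(1)\}$.

Suppose item 2 precedes item 1. Then $\Delta'$ is always paid, and placing $\mathsf Q$ before $\mathsf P$ costs an extra $\Delta\ge1$.

Suppose instead that item 1 precedes item 2. The placement $1,\mathsf Q,2,\mathsf P$ costs $\Delta$. Any placement with $\mathsf P$ before $\mathsf Q$ has item 2 before $\mathsf Q$, so it costs $\Delta'\ge\Delta+1$. This completes the proof of the claim.

By (8), the conditional probability given $\mathcal C$ that the order is not good is at most

$$k!\exp\{-T+O(k^2\log T)\}=o(1).$$

*Step 4: The prediction.* Apply Lemma 1 to a good order. Among the windows compatible with the pins, only those of $\mathsf P$ and $\mathsf Q$ contain site $0$. So $\beta_j=0$ for every other cluster.

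At all stages up to and including that of $\mathsf P$, the set $R_j$ contains the $T^3$ subjects at site $0$. At these stages,

$$\alpha_j\le\mu^{-1}\mathrm E\{V_1(1-V_1)^{T^3}\}=O(T^{-6}).$$

For $j\in\{\mathsf P,\mathsf Q\}$, property (c) gives $m_j\le T^2$. The probability $\beta_j$ is a weighted average of the beta means

$$\frac{3+T^4}{3+T^4+\lambda+Tm_j+e},\qquad0\le e\le2k,$$

so $\beta_j=1-O(1/T)$. The new subject thus joins the earlier of $\mathsf P$ and $\mathsf Q$ with probability $1-o(1)$.

By Step 1 and properties (b) and (c), the earlier cluster is $\mathsf P$ exactly when the graph has an independent set of size $s$. Averaging over orders gives $\nu_1=1-o(1)$ in that case and $\nu_1=o(1)$ otherwise.

Finally, take $T=\max(d^3,T_0)$, where the integer $T_0$ depends only on $\epsilon$, $p$, $\lambda$ and $\boldsymbol\psi$. Since $d=O(v^4)$ and $n\le2T^8$, the data can be written down in polynomial time. ∎
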